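# One regularization is enough: ball-constrained robust MDPs of any radius reduce to regularized MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Derman, Geist and Mannor showed that a robust Markov decision process (MDP) with uncertain transitions is an MDP regularized in both the policy and the value. The value term is the costly one. For norm balls, their planning guarantee requires a small radius, and the number of updates grows with the horizon $1/(1-\gamma)$. We show that the value regularizer can be removed at polylogarithmic cost. Take $s$-rectangular $\ell_p$-balls of transition kernels, with fixed $1<p\le\infty$ and arbitrary radii, together with convex $s$-rectangular reward uncertainty. The optimal robust value can be computed to accuracy $\varepsilon$ by solving $\mathrm{polylog}\big(|\mathcal S|/((1-\gamma)\varepsilon)\big)$ MDPs that have a known kernel and only a policy regularizer. The result extends to symmetric $p$-convex norms. For $\ell_p$-balls and known rewards, standard MDPs suffice. This gives running times of $\tilde O(|\mathcal S|^2|\mathcal A|+|\mathcal S|^{2.5})$ in the $(s,a)$-rectangular case and $\tilde O((|\mathcal S||\mathcal A|)^{2.5})$ in the $s$-rectangular case, both polylogarithmic in the horizon.

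## 1 Introduction

A policy that is optimal for an estimated MDP may perform badly when the estimate is slightly wrong. Robust MDPs guard against this by optimizing the worst case over an uncertainty set [6, 7, 8], which turns planning into a two-player game. Policy regularization [17], in contrast, leaves a convex problem with a single player. It is therefore useful to know how much robustness regularization alone can provide.

Derman, Geist and Mannor [1] gave two answers. Reward uncertainty amounts to policy regularization [1, Thm. 3.1]. Transition uncertainty calls for a second regularizer that depends on the value. Their main theorem [1, Thm. 4.1] identifies the robust value of a policy $\pi$ with the solution of

$$\max_v\ \langle v,\mu_0\rangle\quad\text{s.t.}\quad v(s)\le T^\pi_{(P_0,r_0)}v(s)-\sigma_{\mathcal R_s}(-\pi_s)-\sigma_{\mathcal P_s}(-\gamma v\cdot\pi_s)\quad\forall s,$$

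where $(P_0,r_0)$ is the nominal model and $\sigma$ denotes a support function. For balls, they put the last term in closed form and derive a planning algorithm for these twice regularized (R²) MDPs.

As a reduction, this result has three limitations.

- The algorithm needs [1, Asm. 5.1], which forces the radius at $s$ to be at most $\min_{a,s'}P_0(s'|s,a)$ (take two basis vectors in that assumption). A single zero in the nominal kernel thus excludes all transition uncertainty at $s$.
- The regularizer depends on $v$, so solvers for policy-regularized MDPs do not apply as they stand.
- The guaranteed contraction factor is no better than $\gamma$.

Later work gives further closed forms for small radii [3] and fast Bellman updates for arbitrary radii [9, 10]. The iteration bounds of these methods still grow with $1/(1-\gamma)$. Suilen and Pérez [14] recently obtained polynomial time at every discount factor for polyhedral $(s,a)$-rectangular sets. They apply a general fixed-point algorithm in dimension $|\mathcal S|$, and the same method approximates the value for norm balls. It uses polynomially many robust Bellman updates, and it leaves open whether robust planning costs essentially the same as non-robust planning.

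We prove that it does for a large class of balls. Our contributions are the following.

(i) When the values of the states to which Nature sends mass are frozen, one regularized MDP reduces the excess error by a factor that depends only on $p$ (Sec. 3).

(ii) Only $\lfloor\log_2|\mathcal S|\rfloor+1$ statistics of those values need to be searched for. This yields the main result, Thm. 4.1: polylogarithmically many policy-regularized MDPs solve the robust MDP, for every radius and discount factor.

(iii) For $\ell_p$-balls and known rewards, we reduce further to standard MDPs and obtain explicit running times (Sec. 5).

**Notations.** We write $\mathcal S=\{1,\dots,n\}$, and $\Delta_{\mathcal X}$ for the simplex over a finite set $\mathcal X$. Inequalities, powers, the positive and negative parts $u^\pm$, and the addition of a scalar all act entrywise. We fix $1<p\le\infty$ and its conjugate exponent $q\in[1,\infty)$. The entrywise power mean is $\mathsf M_p(u,u')=((u^p+u'^p)/2)^{1/p}$, with $\mathsf M_\infty=\max$. We let $H$ be the least power of two with $H\ge1/(1-\gamma)$, so that $1+\gamma H\le H$.

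## 2 Preliminaries

This section recalls two general tools and then specifies the two kinds of MDPs that we relate.

**Majorization.** For $u\in\mathbb R^n$, let $u_{(1)}\le\dots\le u_{(n)}$ be its sorted entries. Its *tail averages* are $g_k(u)=\frac1k\sum_{i\le k}u_{(i)}$. Each $u_{(i)}$ is 1-Lipschitz in $u$ for the supremum norm, and $k\mapsto kg_k(u)$ is convex. We use Birkhoff's theorem, which says that doubly stochastic matrices are convex combinations of permutation matrices, and the following classical fact [18].

**Lemma 2.1.** *If $g_k(u)\ge g_k(y)$ for all $k$, then $My\le u$ for some doubly stochastic matrix $M$.*

**Fixed points of contractions.** We use the next theorem as stated by Suilen and Pérez [14, Thm. 10], who quote it from their reference 33.

**Theorem 2.1.** *Let $f:[-1,1]^J\to[-1,1]^J$ be a $(1-2^{-b})$-contraction for the supremum norm. Suppose an oracle returns its value at any dyadic point to any requested number of bits. A deterministic algorithm finds a point within $2^{-k}$ of the fixed point using $\mathrm{poly}(J+b+k)$ bit operations, including all query and answer bits.*

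**Regularized MDPs.** Let $\hat P$ be a known substochastic kernel, whose missing mass goes to an absorbing state of value zero. At each state, let $\mathcal Z_s$ be a compact convex set and let $\hat r_{s,a}$ be continuous convex functions on it. The function

$$\Omega_s(\pi_s)=\max_{\zeta\in\mathcal Z_s}-\langle\pi_s,\hat r_s(\zeta)\rangle$$

is a convex policy regularizer of support-function type, as in [1, Thm. 3.1], with the reward absorbed into it. By the minimax theorem, the regularized Bellman operator is

$$\hat Tv(s)=\max_{\pi_s}\Big\{\gamma\sum_a\pi_s(a)\langle\hat P_{s,a},v\rangle-\Omega_s(\pi_s)\Big\}=\min_{\zeta\in\mathcal Z_s}\max_a\big\{\hat r_{s,a}(\zeta)+\gamma\langle\hat P_{s,a},v\rangle\big\}.$$

Denote its fixed point by $\hat v$. A *certificate* is a pair $(v,\zeta)$, with $\zeta_s\in\mathcal Z_s$, such that

$$v(s)\ge\hat r_{s,a}(\zeta_s)+\gamma\langle\hat P_{s,a},v\rangle\qquad\forall s,a.\tag{1}$$

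Certificates form a convex set, and each satisfies $v\ge\hat v$. To *solve the MDP to accuracy $\eta$* is to return a certificate with $v\le\hat v+\eta$. If (1) holds up to an additive $\eta$, then $(v+H\eta,\zeta)$ is a certificate. An accurate value and one approximate Bellman update therefore produce one.

**Robust MDPs.** We consider $\mathcal U=(P_0+\mathcal P)\times(r_0+\mathcal R)$ with both factors $s$-rectangular, and abbreviate $P_{s,a}=P_0(\cdot|s,a)$. Each $\mathcal R_s$ is nonempty, compact and convex, and all rewards in $r_0+\mathcal R$ lie in $[-1,1]$. The transition perturbations are

$$\mathcal P_s=\{\delta\in\mathbb R^{\mathcal A\times n}:\ P_{s,a}+\delta_a\in\Delta_{\mathcal S}\ \ \forall a,\quad(\delta^-,\delta^+)\in K_s\}.$$

**Assumption 2.1 (Symmetric $p$-convex balls).** *Each $K_s\subseteq\mathbb R_+^{\mathcal A\times2n}$ is nonempty, closed and convex, and has the following properties.*

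*(a) If $0\le Z'\le Z$ and $Z\in K_s$, then $Z'\in K_s$.*

*(b) Permuting the entries of any one row preserves $K_s$.*

*(c) If $Z,Z'\in K_s$, then $\mathsf M_p(Z,Z')\in K_s$.*

The assumption places no bound on the radius. It covers the $s$-rectangular balls $\|\delta\|_p\le\alpha_s$ and the $(s,a)$-rectangular balls $\|\delta_a\|_p\le\alpha_{s,a}$. It also covers $K_s=\{Z\ge0:\|Z^p\|\le\alpha_s\}$ for $p<\infty$ and any monotone norm that is symmetric within rows, as well as intersections of such sets.

The optimal robust value $v^*$ satisfies $\|v^*\|_\infty\le H$. The robust Bellman equation [8] and the minimax theorem give

$$v^*(s)=\min_{r\in r_{0,s}+\mathcal R_s,\ \delta\in\mathcal P_s}\ \max_a\{r(a)+\gamma\langle P_{s,a}+\delta_a,v^*\rangle\}.$$

## 3 Robust MDPs with frozen destinations

Nature perturbs a kernel by removing mass from some states and adding it to others. In this section, the added mass is valued by a fixed vector $y\in\mathbb R^n$. We show that a few regularized MDPs then approximate $v^*$ as well as $y$ permits.

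From now on, $\mathcal Z_s$ is the compact convex set of triples $\zeta=(r,d,x)$ with

$$r\in r_{0,s}+\mathcal R_s,\qquad(d,x)\in K_s,\qquad d_a\le P_{s,a},\qquad\|d_a\|_1=\|x_a\|_1\quad\forall a.$$

Here $d$ is the removed mass and $x$ is the added mass. Define

$$Q_{s,a}(\zeta;v,y)=r(a)+\gamma\langle P_{s,a}-d_a,v\rangle+\gamma\langle x_a,y\rangle.$$

By (a), the differences $x-d$ range exactly over $\mathcal P_s$. Hence

$$v^*(s)=\min_{\zeta\in\mathcal Z_s}\max_aQ_{s,a}(\zeta;v^*,v^*).\tag{2}$$

We call $(w,\zeta)$ *$y$-feasible* if $w(s)\ge Q_{s,a}(\zeta_s;w,y)$ for all $s,a$. The quality of $y$ is measured by

$$\operatorname{dist}(y)=\max_k|g_k(y)-g_k(v^*)|.$$

Feasible values cannot lie far below $v^*$ (see Appx. A.1).

**Proposition 3.1.** *If $(w,\zeta)$ is $y$-feasible, then $w\ge v^*-\gamma\operatorname{dist}(y)$.*

We would like to lower $w$ while keeping it feasible. The obstacle is the bilinear term $\langle d_a,v\rangle$, which we replace by a convex model near the current point.

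**Definition 3.1 (Local regularized MDP).** *Let $(w,\zeta^\circ)$ be $y$-feasible, with $\zeta_s^\circ=(r^\circ,d^\circ,x^\circ)$, and let $\lambda>0$. The regularized MDP $\mathcal M(w,\zeta^\circ,y,\lambda)$ has*

$$\hat P_{s,a}=P_{s,a}-d_a^\circ,\qquad\hat r_{s,a}(\zeta)=r(a)+\gamma\big(\langle x_a,y\rangle-\langle d_a-d_a^\circ,w\rangle+\lambda\|(d_a-d_a^\circ)^+\|_1\big).$$

*It also has one extra action, "stop", with reward $w(s)-\lambda$ and $\hat P_{s,\mathrm{stop}}=0$.*

The regularizer of $\mathcal M$ does not involve the unknown value. Its kernel satisfies $\hat P\le P_0$, so it inherits the sparsity of the nominal model. Any certificate of $\mathcal M$ yields a new feasible pair (see Appx. A.2).

**Proposition 3.2.** *The pair $(w,\zeta^\circ)$ is a certificate of $\mathcal M$, so $\hat v\le w$. Given any certificate $(v,\zeta)$, set $w'=\min(v,w)$. Set $\zeta_s'=\zeta_s$ where $v(s)<w(s)$, and $\zeta_s'=\zeta_s^\circ$ elsewhere. Then $(w',\zeta')$ is $y$-feasible.*

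The key step is that this update makes progress at a rate independent of $\gamma$, of the radii and of the size of the MDP. The proof is in Appx. A.3.

**Theorem 3.1 (Horizon-free progress).** *Suppose Asm. 2.1 holds. Let $D=\operatorname{dist}(y)$, and let $(w,\zeta^\circ)$ be $y$-feasible with $w\le v^*+\gamma D+e$ for some $e>0$. For $\lambda=e/(15q)$, the optimal value of $\mathcal M(w,\zeta^\circ,y,\lambda)$ satisfies*

$$\hat v\le v^*+\gamma D+e-\lambda.$$

The idea is to let Nature play the average of its current strategy and an optimal one. The error of the convex model is proportional to the mass moved. Mass moved by the optimal strategy pays for its share of this error, because its destination value does not carry the excess $e$. The current strategy, however, may move far more mass. In that case the power mean of the two strategies exceeds their average, and (c) lets Nature move enough extra mass to pay for the rest.

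Iterating gives the following (see Appx. A.4). The procedure does not need to know $\operatorname{dist}(y)$.

**Corollary 3.1.** *For any $y$ and $\tau\in(0,1)$, the procedure $\mathsf{Frozen}(y,\tau)$ of Alg. 1 solves $O(q\log(2H/\tau))$ regularized MDPs and returns $w$ with $\|w-v^*\|_\infty\le\gamma\operatorname{dist}(y)+\tau$.*

## 4 General robust MDPs

We now unfreeze the destinations. Feeding the output of $\mathsf{Frozen}$ back as $y$ would only guarantee the rate $\gamma$, so we first reduce the dimension of the search. In the closed form of [1], the value enters the regularizer through the single number $\|v\|$. For arbitrary radii, we use the $J=\lfloor\log_2n\rfloor+1$ numbers

$$m_j^*=g_{2^j}(v^*),\qquad0\le j<J.$$

Given a guess $m\in\mathbb R^J$ and a vector $w$, set $G_0=0$ and

$$G_k=2^jm_j+\sum_{i=2^j+1}^kw_{(i)}\qquad\text{for }2^j\le k<2^{j+1},\ k\le n.$$

Let $\underline G$ be the greatest convex minorant of $G$ on $\{0,\dots,n\}$, and define $Y(m,w)_k=\underline G_k-\underline G_{k-1}$.

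> **Algorithm 1.**
>
> $\mathsf{Frozen}(y,\tau)$: Start with $w\equiv H$, $e=2H$, and any $\zeta^\circ$ with $d^\circ=x^\circ=0$. While $e>\tau$:
> 1. Set $\lambda=e/(15q)$ and solve $\mathcal M(w,\zeta^\circ,y,\lambda)$ to accuracy $\lambda/4$.
> 2. Update $(w,\zeta^\circ)$ as in Prop. 3.2, and set $e\leftarrow e-\lambda/4$.
>
> Return $w$.
>
> $\mathsf{Lift}(m,\tau)$: Start with $w=0$. Repeat $w\leftarrow\mathsf{Frozen}(Y(m,w),\tau)$ for $\lceil\log_2(H/\tau)\rceil$ rounds. Return $w$.

The guess $m$ supplies more than half of the terms in every $G_k$. This is enough to reconstruct the whole value function (see Appx. B.1).

**Proposition 4.1.** *For $\tau\in(0,1)$, $\mathsf{Lift}(m,\tau)$ solves $O(q\log^2(2H/\tau))$ regularized MDPs and returns $w$ with*

$$\|w-v^*\|_\infty\le\gamma\|m-m^*\|_\infty+3\tau.$$

Taking tail averages of $w$ thus moves any guess toward $m^*$, up to a small error. This map need not contract the distance between two guesses, so Thm. 2.1 does not apply directly. Its answers can, however, be corrected as the queries arrive (see Appx. B.2).

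**Proposition 4.2.** *Let $m^*\in[-H,H]^J$ be unknown and let $\eta\in(0,1)$. Suppose a procedure, given $m\in[-H,H]^J$, returns a dyadic point $m'$ with $O(\log(2H/\eta))$ bits per entry such that*

$$\|m'-m^*\|_\infty\le\gamma\|m-m^*\|_\infty+\eta.$$

*Then a point of $[-H,H]^J$ within $2H\eta$ of $m^*$ can be found with $\mathrm{poly}(J,\log(2H/\eta))$ calls and operations.*

Combining the two propositions gives our main result (see Appx. B.3).

**Theorem 4.1 (Robust MDPs reduce to policy-regularized MDPs).** *Suppose Asm. 2.1 holds. Let $\varepsilon\in(0,1)$ and $L=\log(2H/\varepsilon)$. A deterministic algorithm computes $w$ with $\|w-v^*\|_\infty\le\varepsilon$ by solving*

$$q\cdot\mathrm{poly}(\log n,L)$$

*policy-regularized MDPs, each to an accuracy that is $\Omega(\varepsilon/(qH))$. Each of these MDPs has a known kernel $\hat P\le P_0$, one extra absorbing state and one extra action. Outside these calls, the algorithm uses $qn^2|\mathcal A|\cdot\mathrm{poly}(\log n,L)$ arithmetic operations. No bound depends on the radii or on the entries of $P_0$.*

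By the usual contraction argument, a robust greedy policy for $w$ is $2H\varepsilon$-optimal. For Euclidean reward and transition balls, the principal case in [1], each call is a second-order cone program with $O(n^2|\mathcal A|)$ variables: minimize $\sum_sv(s)$ subject to (1).

**Remark 4.1.** A polylogarithmic number of calls does not require Thm. 2.1. The deterministic algorithm of Chen, Li and Yannakakis [15] finds a point of residual at most $\eta$ for a supremum-norm contraction of $[0,1]^J$ using $O(J^2\log(1/\eta))$ exact queries. The proof of Prop. 4.2 supplies exact answers, so this algorithm can be used instead, giving $O(qJ^2L^3)$ calls. We need Thm. 2.1 only to make the choice of queries cheap.

## 5 Running times

For $\ell_p$-balls and known rewards, each regularized MDP can be replaced by one standard MDP. In this section $p$ is fixed, and we count arithmetic operations, with fixed real powers at unit cost. The notation $\tilde O$ hides powers of $\log(n|\mathcal A|H/\varepsilon)$.

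We use the solver of van den Brand et al. [16]. With high probability, it finds an $\eta$-optimal policy of a discounted MDP with $N$ states and $A$ actions in time $N^2A+N^{2.5}$, up to factors polylogarithmic in $N$, $A$, the horizon, the reward bound and $1/\eta$. The policy can be evaluated within the same bound by fast matrix inversion. The next theorem is proved in Appx. C.

**Theorem 5.1.** *Let $1<p\le\infty$ and suppose the rewards are known. For arbitrary radii, $v^*$ can be computed to accuracy $\varepsilon$ by solving $\tilde O(1)$ standard discounted MDPs.*

*(i) For $(s,a)$-rectangular $\ell_p$-balls, these MDPs have $n+1$ states and $|\mathcal A|+1$ actions. The total time is $\tilde O(n^2|\mathcal A|+n^{2.5})$, with high probability.*

*(ii) For $s$-rectangular $\ell_p$-balls with $p<\infty$, they have $O(n|\mathcal A|)$ states and $\tilde O(1)$ actions. The total time is $\tilde O((n|\mathcal A|)^{2.5})$, with high probability.*

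An $s$-rectangular $\ell_\infty$-ball is $(s,a)$-rectangular, so it falls under (i). The bound in (i) matches that of [16] for non-robust MDPs. It is nearly linear in the size of a dense kernel when $|\mathcal A|\ge\sqrt n$.

| Method | Radii | Guaranteed work |
|---|---|---|
| R² iterations [1, 3] | small | $O(HL)$ regularized updates |
| Robust value iteration [8, 9, 10] | any | $O(HL)$ robust updates |
| Thm. 2.1 in dimension $n$, as in [14] | any | $\mathrm{poly}(n,L)$ robust updates and overhead |
| Thm. 4.1 | any | $\mathrm{poly}(\log n,L)$ regularized MDPs |

## 6 Related work

The closest work is [1], with its extended version [2]. Kumar et al. [3] impose that perturbations sum to zero and derive regularizers for $\ell_p$-balls small enough to contain only valid kernels. Gadot et al. [4] and Kumar et al. [5] study coupled uncertainty. None of these removes the value regularizer when the nonnegativity constraints on the kernel are active.

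Robust Bellman updates are accelerated in [9, 10]. Strongly polynomial bounds for $\ell_1$- and $\ell_\infty$-balls are known at a fixed discount factor [11, 12, 13]. The method of [14] handles every discount factor and needs no symmetry, so we do not claim polynomial-time solvability as new. Our contribution is the polylogarithmic overhead relative to non-robust planning, and the running times that follow from it.

Several ingredients have classical sources. Improving one player's strategy while solving the other player's MDP is due to Hoffman and Karp [19]. Def. 3.1 is an inner convex approximation in the spirit of [20]. The constant-factor progress in Thm. 3.1 was suggested by the analysis of generalized Newton steps for branching MDPs [21]. Condition (c) comes from $p$-convexity of Banach lattices [22], and Prop. 4.2 uses McShane's extension theorem [23]. The geometric grid in Appx. C.3 is related to scaling and iterative refinement in convex optimization [24, 25].

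## 7 Conclusion and future work

For symmetric $p$-convex balls of any radius, transition uncertainty costs only a polylogarithmic factor more than policy regularization. The proof uses $p>1$ in an essential way and gives no bound at $p=1$. It also uses the symmetry between next states, so it does not cover weighted balls or balls restricted to prescribed successors. The latter can encode turn-based stochastic games. We have not run experiments or optimized the constants, and a practical replacement for the search in Prop. 4.2 would be valuable.

# Appendix

The proofs follow the order of the main text.

## A Robust MDPs with frozen destinations

### A.1 Proof of Proposition 3.1

Let $D=\operatorname{dist}(y)$ and $t=\max_s(v^*(s)-w(s))$. Lemma 2.1 gives a doubly stochastic $M$ with $Mv^*\le y+D$. Fix $s$, and obtain $\zeta'$ from $\zeta_s$ by replacing each $x_a$ with $M^\top x_a$. By Birkhoff's theorem, (b) and convexity, $\zeta'\in\mathcal Z_s$.

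The vectors $P_{s,a}-d_a$ and $x_a$ are nonnegative and their masses sum to one. Hence

$$w(s)\ge Q_{s,a}(\zeta_s;w,y)\ge Q_{s,a}(\zeta';v^*,v^*)-\gamma\max(t,D).$$

Maximizing over $a$ and using (2) gives $t\le\gamma\max(t,D)$. Since $D\ge0$ and $\gamma<1$, this forces $t\le\gamma D$. ∎

### A.2 Proof of Proposition 3.2

Expanding the definitions gives, for all $v$ and $\zeta\in\mathcal Z_s$,

$$\hat r_{s,a}(\zeta)+\gamma\langle\hat P_{s,a},v\rangle=Q_{s,a}(\zeta;v,y)+\gamma\big(\lambda\|(d_a-d_a^\circ)^+\|_1-\langle d_a-d_a^\circ,w-v\rangle\big).\tag{3}$$

The last term vanishes at $\zeta=\zeta_s^\circ$, so $(w,\zeta^\circ)$ is a certificate. Because $\hat P\ge0$ and $w'\le v,w$, the pair $(w',\zeta')$ is also a certificate. Its stop constraints give $0\le w-w'\le\lambda$. The last term of (3) is therefore nonnegative at $v=w'$, and $(w',\zeta')$ is $y$-feasible. ∎

### A.3 Proof of Theorem 3.1

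Lemma 2.1 gives a doubly stochastic $M$ with $My\le v^*+D$. Set

$$c=\gamma D+e-2\lambda,\qquad z=\tfrac12(w-v^*-c)^+,\qquad\bar v=w-z,\qquad B=\{s:z(s)>0\}.$$

Then $0\le z\le\lambda$ and

$$\bar v\le v^*+c+z\ \text{ everywhere},\qquad\bar v=v^*+c+z=\tfrac12(w+v^*+c)\ \text{ on }B.\tag{4}$$

In particular $\bar v\le v^*+\gamma D+e-\lambda$. It thus suffices to extend $\bar v$ to a certificate.

The stop constraints hold because $z\le\lambda$. At $s\notin B$ we use $\zeta_s^\circ$, which works because $\bar v(s)=w(s)$ and $\bar v\le w$.

Now fix $s\in B$, and let $\zeta^*=(r^*,d^*,x^*)$ attain the minimum in (2). For each action $a$ and next state $i$, put

$$h_{a,i}=\mathbf 1_{\{i\in B\}}\Big(\frac{d^\circ_{a,i}}{6q}-\frac{d^*_{a,i}+x^*_{a,i}}2\Big)^+.$$

Define $\zeta=(r,d,x)$ by

$$r=\tfrac12(r^\circ+r^*),\qquad d_a=\tfrac12d_a^\circ+\tfrac12d_a^*+h_a,\qquad x_a=\tfrac12x_a^\circ+M^\top\big(\tfrac12x_a^*+h_a\big).$$

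Wherever $h_{a,i}>0$, we have

$$\tfrac12d^*_{a,i}+h_{a,i}\le\frac{d^\circ_{a,i}}{6q}\qquad\text{and}\qquad\tfrac12x^*_{a,i}+h_{a,i}\le\frac{d^\circ_{a,i}}{6q}.\tag{5}$$

*Step 1: $\zeta\in\mathcal Z_s$.* The reward is admissible by convexity, and $\|d_a\|_1=\|x_a\|_1$. By (5) and $d_a^\circ,d_a^*\le P_{s,a}$,

$$\tfrac12d_a^*+h_a\le\tfrac12P_{s,a}.\tag{6}$$

Thus $d_a\le P_{s,a}$.

It remains to show that $(d,x)\in K_s$. This pair is affine in $M$, so by Birkhoff's theorem we may assume that $M$ is a permutation matrix. By (b), we may then replace $x_a$ and $x_a^\circ$ with $Mx_a$ and $Mx_a^\circ$, which reduces the claim to $M=I$.

Write $Z=(d,x)$ and $Z_{a,i}=(d_{a,i},x_{a,i})$, and define $Z^\circ$ and $Z^*$ likewise. Let $\omega=\frac12+\frac1{3q}$. Set $\tilde Z_{a,i}=Z^\circ_{a,i}$ where $h_{a,i}=0$. Where $h_{a,i}>0$, define $\tilde Z_{a,i}$ by

$$\omega\tilde Z_{a,i}=\Big(\frac12+\frac1{6q}\Big)(d^\circ_{a,i},x^\circ_{a,i})+\frac1{6q}(x^\circ_{a,i},d^\circ_{a,i}).$$

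The matrix $\tilde Z$ arises from $Z^\circ$ by repeatedly taking a convex combination with a copy in which two entries of one row are swapped. Hence $\tilde Z\in K_s$.

Where $h_{a,i}=0$, the pair $Z_{a,i}$ is the arithmetic mean of $\tilde Z_{a,i}$ and $Z^*_{a,i}$, which is at most their power mean. Where $h_{a,i}>0$, (5) gives $Z_{a,i}\le\omega\tilde Z_{a,i}$, and

$$\omega\le\tfrac12\Big(1+\frac{\ln2}q\Big)\le\tfrac12\,2^{1/q}=2^{-1/p}.$$

In both cases $Z_{a,i}\le\mathsf M_p(\tilde Z_{a,i},Z^*_{a,i})$. By (c) and (a), $Z\in K_s$.

*Step 2: the inequalities (1).* We return to the original $M$ and $\zeta$. Fix $a\in\mathcal A$ and drop the indices $s,a$. Put

$$\rho=\|d^*\|_1=\|x^*\|_1,\qquad\mu=\rho/2+\|h\|_1.$$

By (6), $\mu\le\frac12$. Summing the definition of $h$ over $B$ gives $\sum_{i\in B}d_i^\circ\le6q(\|h\|_1+\rho)\le12q\mu$. Therefore

$$\langle d^\circ,z\rangle\le12q\mu\lambda.\tag{7}$$

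By construction,

$$Q(\zeta;\bar v,y)=\tfrac12Q(\zeta^\circ;\bar v,y)+\tfrac12Q(\zeta^*;\bar v,My)+\gamma\langle h,My-\bar v\rangle.$$

We bound the three terms using $y$-feasibility, (2), (4), $My\le v^*+D$, and the fact that $h$ is supported on $B$:

$$\begin{aligned}
Q(\zeta^\circ;\bar v,y)&\le w(s)-\gamma\langle P-d^\circ,z\rangle,\\
Q(\zeta^*;\bar v,My)&\le v^*(s)+\gamma(1-\rho)c+\gamma\rho D+\gamma\langle P,z\rangle,\\
\langle h,My-\bar v\rangle&\le\|h\|_1(D-c).
\end{aligned}$$

Since $\bar v(s)=\frac12(w(s)+v^*(s)+c)$, these combine to

$$Q(\zeta;\bar v,y)\le\bar v(s)+\frac\gamma2\langle d^\circ,z\rangle-\frac{1-\gamma}2c-\gamma\mu(c-D).$$

We have $c-D=(e-2\lambda)-(1-\gamma)D$. Also $\gamma\mu(1-\gamma)D\le\frac{1-\gamma}2c$, because $\mu\le\frac12$ and $\gamma D\le c$. Hence

$$Q(\zeta;\bar v,y)\le\bar v(s)+\frac\gamma2\langle d^\circ,z\rangle-\gamma\mu(e-2\lambda).$$

Finally, $\|(d-d^\circ)^+\|_1\le\mu$ and $d^\circ-d\le\frac12d^\circ$. So the last term of (3) at $v=\bar v$ is at most $\gamma\lambda\mu+\frac\gamma2\langle d^\circ,z\rangle$. With (7), we obtain

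$$\hat r(\zeta)+\gamma\langle\hat P,\bar v\rangle\le\bar v(s)+\gamma\mu\big((12q+3)\lambda-e\big)\le\bar v(s),$$

since $(12q+3)\lambda\le15q\lambda=e$. ∎

### A.4 Proof of Corollary 3.1

Let $D=\operatorname{dist}(y)$. We show that throughout the procedure, $(w,\zeta^\circ)$ is $y$-feasible and $w\le v^*+\gamma D+e$. This holds initially because $1+\gamma H\le H$ and $v^*\ge-H$.

Prop. 3.2 preserves feasibility. Since $\hat v\le w$, the certificate returned in step 1 satisfies

$$v\le\tfrac12(w+\hat v)+\lambda/4.\tag{8}$$

This is the only accuracy property we use. With Thm. 3.1, it gives $w'\le v^*+\gamma D+e-\lambda/4$, which is the invariant for the new $e$.

Each round multiplies $e$ by $1-1/(60q)$, which bounds the number of calls. At termination $w\le v^*+\gamma D+\tau$, and Prop. 3.1 gives $w\ge v^*-\gamma D$. ∎

## B General robust MDPs

### B.1 Proof of Proposition 4.1

Let $D=\|m-m^*\|_\infty$, and suppose that $\|w-v^*\|_\infty\le D+t$ with $t\ge0$. Write $G_k^*=kg_k(v^*)$ and $G_0^*=0$. For $2^j\le k<2^{j+1}$,

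$$|G_k-G_k^*|\le2^jD+(k-2^j)(D+t)\le k(D+t/2).$$

The sequence $G_k^*-k(D+t/2)$ is convex and lies below $G$, so it lies below $\underline G$. Since also $\underline G\le G$, the displayed bound holds with $\underline G$ in place of $G$.

The vector $y=Y(m,w)$ is nondecreasing, so $kg_k(y)=\underline G_k$. Thus $\operatorname{dist}(y)\le D+t/2$. By Cor. 3.1, the next iterate is within $\gamma D+t/2+\tau$ of $v^*$.

Set $t_0=H$ and $t_{i+1}=t_i/2+\tau$. By induction, the error after $i$ rounds is at most $\gamma D+t_i$. Since $t_i\le2^{-i}H+2\tau$, the final error is at most $\gamma D+3\tau$. ∎

### B.2 Proof of Proposition 4.2

All norms here are supremum norms. Put $\beta=1-1/H\ge\gamma$. Run the algorithm of Thm. 2.1, rescaled to $[-H,H]^J$, with target accuracy $\eta$. We answer its queries $m^1,m^2,\dots$ with points $u^1,u^2,\dots$ of the cube that satisfy

$$\|u^i-u^l\|\le\beta\|m^i-m^l\|,\qquad\|u^i-m^*\|\le\beta\|m^i-m^*\|+\eta.\tag{9}$$

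The answers are stored exactly and passed on at the requested precision.

Given a new query $m$, call the procedure to obtain $m'$. For each coordinate $j$, consider the intervals

$$[-H,H],\qquad I_l=\big[u_j^l\pm\beta\|m-m^l\|\big]\ \text{ for each earlier query }l,\qquad I^*=\big[m_j^*\pm(\beta\|m-m^*\|+\eta)\big].$$

By (9) and the triangle inequality, they meet pairwise, so they have a common point. Let $u_j$ be the projection of $m_j'$ onto the known interval $[-H,H]\cap\bigcap_lI_l$. It lies between $m_j'\in I^*$ and the common point, so $u_j\in I^*$. The answer $u$ therefore preserves (9). All stored numbers are dyadic of polynomial length, since each is an earlier number plus or minus $\beta$ times a distance between queries, an entry of some $m'$, or $\pm H$.

At any stage, the same intersection argument with $m=m^*$ gives a point $u^*$ of the cube with $\|u^*-m^*\|\le\eta$ and $\|u^*-u^l\|\le\beta\|m^*-m^l\|$ for all $l$. Apply McShane's theorem to each coordinate and clip to $[-H,H]$. This extends the assignments $m^l\mapsto u^l$ and $m^*\mapsto u^*$ to a $\beta$-contraction $f$ of the cube.

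Every partial run is thus a valid run on some contraction, so the algorithm stops within its bound. For the map $f$ built from the complete run, the output is within $\eta$ of the fixed point. That fixed point is within $\|f(m^*)-m^*\|/(1-\beta)\le H\eta$ of $m^*$. Clipping the output to the cube completes the proof. ∎

### B.3 Proof of Theorem 4.1

Let $\tau=\varepsilon/(11H)$. Given $m$, compute $w=\mathsf{Lift}(m,\tau)$ and round each $g_{2^j}(w)$ to a dyadic number within $\tau$. By Prop. 4.1, this procedure meets the hypothesis of Prop. 4.2 with $\eta=4\tau$. We obtain a point within $8H\tau$ of $m^*$. One more call to $\mathsf{Lift}$ returns $w$ with

$$\|w-v^*\|_\infty\le8H\tau+3\tau\le\varepsilon.$$

There are $\mathrm{poly}(J,L)$ calls to $\mathsf{Lift}$, each solving $O(qL^2)$ regularized MDPs. Every requested accuracy is at least $\tau/(60q)$. Forming an MDP and updating the feasible pair cost $O(n^2|\mathcal A|)$ operations. Computing $Y$ costs one sort and one planar convex hull. ∎

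## C Proof of Theorem 5.1

Call a positive quantity *moderate* if it and its inverse are at most $(n|\mathcal A|H/\varepsilon)^{O(1)}$. Logarithms of moderate quantities are $\tilde O(1)$.

During the algorithm, $\|m-m^*\|_\infty\le2H$, so Appx. B.1 gives $\operatorname{dist}(y)\le3H$. It follows that $\|y\|_\infty\le W:=8nH$ and, by Prop. 3.1, that $-4H\le w\le H$. Also $\lambda\le H$ is moderate. Hence $|\hat r_{s,a}|\le3W$, and $\hat r_{s,a}$ is $W$-Lipschitz in $(d_a,x_a)$ for the $\ell_1$-norm.

Set $\eta=\lambda/(36H)$. It suffices to produce a certificate satisfying (8) from one standard MDP.

### C.1 Minimizing over one row

Fix $(s,a)$ and a radius $t\ge0$. We claim that a feasible $\eta$-minimizer of $\hat r_{s,a}$ over

$$0\le d\le P_{s,a},\qquad0\le x\le1,\qquad\|d\|_1=\|x\|_1,\qquad\|(d,x)\|_p\le t$$

can be found in $\tilde O(n)$ operations. We may assume $t\le2$. If $2nWt\le\eta$, take $d=x=0$. Otherwise $t$ is moderate.

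For $p<\infty$, attach multipliers $\nu_1$ and $\nu_2\ge0$ to the constraint functions $c_1=\sum_i(x_i-d_i)$ and $c_2=\|(d,x)\|_p^p-t^p$. The Lagrangian splits into $2n$ scalar problems with closed-form solutions.

For fixed $\nu_2$, the minimizer has $d=0$ at $\nu_1=-2W$ and $x=0$ at $\nu_1=2W$. Bisect on $\nu_1$, keeping two minimizers whose values of $c_1$ have opposite signs, and take their convex combination with $c_1=0$. Averaging the two weak-duality inequalities shows that its suboptimality is at most the bracket length times $\max|c_1|$.

If the resulting point at $\nu_2=0$ has $c_2\le0$, we are done. Otherwise bisect on $\nu_2\in[0,7W/t^p]$. At the upper end, comparison with $d=x=0$ shows that $c_2\le0$. Combine the two final points with weights that average their values of $c_2$ to zero. The result is feasible by convexity. Its suboptimality is at most the inner error plus the bracket length times $\max|c_2|$.

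Both bisections take $\tilde O(1)$ steps. For $p=\infty$, the norm constraint is a box and only the first bisection is needed.

### C.2 The $(s,a)$-rectangular case

Choose $\zeta$ by applying Appx. C.1 to every row. The standard MDP with kernel $\hat P$ and rewards $\hat r_{s,a}(\zeta_s)$ has optimal value at most $\hat v+H\eta$. Let $\tilde v$ approximate that value within $\eta$. Then $(\tilde v,\zeta)$ satisfies (1) up to $2\eta$. So $(\tilde v+2H\eta,\zeta)$ is a certificate whose value is at most $\hat v+4H\eta$, which gives (8). The time bound follows from [16] and a union bound over the $\tilde O(1)$ calls.

### C.3 The $s$-rectangular case

Let $p<\infty$ and $\mathcal A'=\mathcal A\cup\{\mathrm{stop}\}$. We may assume $\alpha_s\le2|\mathcal A|$, since larger radii are vacuous. We suppress the state index on budgets and reward functions.

For $b\in[0,1]$, let $\phi_a(b)$ be the minimum in Appx. C.1 at radius $\alpha_sb^{1/p}$, and let $\phi_{\mathrm{stop}}\equiv w(s)-\lambda$. Each $\phi_a$ is convex and nonincreasing, and

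$$\hat Tv(s)=\min_{b\in\Delta_{\mathcal A'}}\max_{a\in\mathcal A'}\{\phi_a(b_a)+\gamma\langle\hat P_{s,a},v\rangle\}.$$

Rescaling a feasible row shows that $|\phi_a(b)-\phi_a(b')|\le2nW\alpha_s|b-b'|^{1/p}$. Choose a moderate $\theta=2^{-N}$ such that each $\phi_a$ varies by at most $\eta$ on intervals of length $\theta$.

*Piecewise linear rewards.* Let $b^\circ$ be the budgets used by $\zeta_s^\circ$, and let $\hat b$ be optimal budgets at $\hat v$. Round both down to multiples of $\theta$. Only $b^\circ$ is used by the algorithm.

For each $a$, form the grid consisting of $b_a^\circ$ and the points $b_a^\circ\pm2^{-j}$, $0\le j\le N$, clipped to $[0,1]$. Compute upper estimates of $\phi_a$ within $\eta$ on this grid. Let $\tilde\phi_a$ be the greatest convex nonincreasing function below these estimates. Then $\tilde\phi_a\ge\phi_a$, it has $O(N)$ pieces, and its slopes are $O(W/\theta)$ in absolute value.

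Put $\bar b=(b^\circ+\hat b)/2$. Some grid point lies between $\bar b_a$ and $\hat b_a$, endpoints included. Interpolating between $b_a^\circ$ and that point, and using the convexity of $\phi_a$, gives

$$\tilde\phi_a(\bar b_a)\le\tfrac12\big(\phi_a(b_a^\circ)+\phi_a(\hat b_a)\big)+\eta.$$

Define $\psi_a(b)=\tilde\phi_a(b)+\eta(1-b)$ on $[0,1]$. Extend it with slope $-\eta$ on $b>1$ and slope $-\Lambda$ on $b<0$, where $\Lambda$ is moderate and exceeds the absolute value of every other slope. Then

$$\psi_a(b)=\max_l(\beta_{a,l}-\kappa_{a,l}b),\qquad\eta\le\kappa_{a,l}\le\Lambda.$$

Let $u=(w+\hat v)/2$. Rounding, interpolation and the added slope each cost at most $\eta$, so

$$\psi_a(\bar b_a)+\gamma\langle\hat P_{s,a},u\rangle\le u(s)+3\eta\quad\forall a,\qquad\sum_a\bar b_a\le1.\tag{10}$$

*A standard MDP.* Its states are the pairs $(s,a)\in\mathcal S\times\mathcal A'$, and its actions are the pieces $l$. With $t=\eta/\kappa_{a,l}$, action $l$ has reward $t\beta_{a,l}-\eta/|\mathcal A'|$. Its discounted transition weight to $(s',a')$ is

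$$\frac{(1-t)\mathbf 1_{\{s'=s\}}+t\gamma\hat P_{s,a}(s')}{|\mathcal A'|}.$$

These weights sum to at most $\gamma'=1-\eta(1-\gamma)/\Lambda$. After adding an absorbing state, they define a standard MDP with discount $\gamma'$ and moderate horizon.

Let $V$ be its optimal value, and let $v(s)$ be the average of $V(s,\cdot)$. Its Bellman equation reads

$$V(s,a)=v(s)+\eta\Big(b_a-\frac1{|\mathcal A'|}\Big),\qquad b_a:=\max_l\frac{\beta_{a,l}+\gamma\langle\hat P_{s,a},v\rangle-v(s)}{\kappa_{a,l}}.$$

Averaging over $a$ and inverting $\psi_a$ give

$$\sum_ab_a=1,\qquad v(s)=\psi_a(b_a)+\gamma\langle\hat P_{s,a},v\rangle\quad\forall a.\tag{11}$$

At a state maximizing $v-u$, some action has $b_a\ge\bar b_a$. Comparing (10) and (11) for that action yields $v\le u+3H\eta$.

*Recovering a certificate.* At every state some $b_a$ is at most $1$, so (11) gives $v\ge-3WH$. Hence $\psi_a(b_a)=O(WH)$ and $b_a\ge-O(WH)/\Lambda$ for all $a$. For a large enough moderate $\Lambda$, the vector $b$ is within Euclidean distance $\theta/2$ of $\Delta_{\mathcal A'}$.

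Solve the standard MDP to a sufficiently small moderate accuracy. This gives $\tilde v$ within $\eta$ of $v$, and an estimate of $b$ within Euclidean distance $\theta/2$. Projecting the estimate onto the simplex gives $b'$ with $\|b'-b\|_\infty\le\theta$. Writing $[b_a]$ for $b_a$ clipped to $[0,1]$, we have

$$\phi_a(b_a')\le\phi_a([b_a])+\eta\le\psi_a(b_a)+2\eta.$$

Apply Appx. C.1 with the budgets $b'$ to obtain $\zeta_s\in\mathcal Z_s$ with $\hat r_{s,a}(\zeta_s)\le\psi_a(b_a)+3\eta$. By (11), the pair $(\tilde v,\zeta)$ satisfies (1) up to $5\eta$. Thus $(\tilde v+5H\eta,\zeta)$ is a certificate, and

$$\tilde v+5H\eta\le u+9H\eta=u+\lambda/4,$$

which is (8).

The row minimizations cost $\tilde O(n^2|\mathcal A|)$ operations. By [16], the standard MDP costs $\tilde O((n|\mathcal A|)^{2.5})$. Summing over the $\tilde O(1)$ calls proves (ii). ∎
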